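# Sharp Box Dimension Bounds for a Parametric Generalized Variational Inequality with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a generalized variational inequality in a Hilbert space $E$ whose operator consists of Lipschitz strongly monotone branches. The feasible set is given by finitely many linear inequalities with nonzero normals and a uniform error bound. Their coefficients are $\alpha$-Hölder in $\lambda\in[0,1]^d$, where $0<\alpha\le1$. For finitely many branches, we find the largest box dimension of the graph of the solution mapping in the metric $\|\lambda-\lambda'\|^\alpha+\|x-x'\|$. It depends only on $d/\alpha$ and on the amount $r<\dim E$ by which the rank of the normals can jump. For every such operator the bound is attained by suitable constraints, and if $\dim E\ge r+d/\alpha$, it is also attained by the set of all solutions. In particular, for $N$ such constraints in $\mathbb R^n$ with Lipschitz coefficients in one parameter, the largest box dimension of a solution path is $2-2^{1-\min\{n,N\}}$.

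## 1. Introduction

The feasible set of an equilibrium model is often described by linear inequalities whose coefficients vary. Stability analysis asks how far the solutions move with the data. A closely related question is how many points must be stored in order to approximate, within $\varepsilon$, the solutions for all values of the data. The growth exponent of this number is the box dimension of the set of all solutions.

Dafermos [1] introduced the metric projection method for the stability of strongly monotone variational inequalities. With this method, Yen [2] obtained the Hölder exponent $1/2$ for pseudo-Lipschitz feasible sets. Wang and Li [3] obtained the exponent $\alpha/2$ for feasible sets that are pseudo-Hölder of order $\alpha$, and they allowed set-valued operators made of strongly monotone branches. Estimates with exponent $1/2$ for more general variational systems are due to Mordukhovich and Nghia [4] and to Mordukhovich et al. [5]. For one branch and $d$ parameters, the exponent $\alpha/2$ gives the local bound $2d/\alpha$ for the box dimension.

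Better estimates hold for some polyhedral sets. Yen [6] proved Lipschitz dependence when only the right-hand sides move. Ralph and Dempe [7] and Lu [8] obtained Lipschitz results for moving normals under constant rank conditions. In these cases the dimension is at most $d/\alpha$. When the rank can jump, an example of Robinson [9] shows that Lipschitz continuity may fail, although the exponent $1/2$ survives under the Mangasarian–Fromovitz condition [10]. For polynomial data, dimensions can be studied by semialgebraic geometry [11], but that method does not apply to Hölder data.

The aim of this paper is to find how far the result of [3] can be improved for linear constraints. We work with $\alpha$-Hölder coefficients on $[0,1]^d$, nonzero normals, and a uniform error bound. The exponent $\alpha/2$ itself cannot be raised: if $\dim E\ge2$, two half-spaces attain it for every single-valued Lipschitz strongly monotone operator (Corollary 12). The dimension bound $2d/\alpha$, however, can always be lowered.

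Let $s=d/\alpha$, and suppose that the rank of the normals jumps by at most $r$. For finitely many branches, Theorem 14 gives an explicit bound $D(s,r)<2s$. If $s$ is an integer and $r=qs+p$ with integers $q\ge0$ and $0\le p<s$, then

$$D(s,r)=2s-2^{-q}\Big(s-\frac p2\Big). \tag{1}$$

Thus, for one parameter and Lipschitz data, the successive bounds are $1,3/2,7/4,15/8,\dots$. If $\dim E\ge r+s$, then for every such operator there are $r+1$ constraints whose set of solutions attains the bound. Hence no further assumption on the operator improves it. We know of no earlier sharp bound between the values $s$ and $2s$.

Three classical ideas enter the proofs. Counting by singular values follows the spirit of Yomdin's quantitative Sard theorem [12]. The change of variables in Lemma 3 underlies Spingarn's partial inverse [13]. Bounding dimension from below by random series and collision probabilities is a standard method; see Kahane [14].

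Section 2 states the problem and solves the max–min problem that produces $D(s,r)$. Section 3 proves the upper bound, constructs the extremal constraints, and ends with an explicit example.

## 2. Preliminaries

Let $E\neq\{0\}$ be a real Hilbert space, and let $X\subset E$ be closed, bounded, and convex, with nonempty interior. We write $B(x,R)$ for a closed ball. Throughout,

$$\Lambda=[0,1]^d,\qquad 0<\alpha\le1,\qquad s=d/\alpha\ge1 .$$

Let $\mathcal T$ be a nonempty family of mappings $t:X\to E$, and put $T(x)=\{t(x):t\in\mathcal T\}$. Let

$$K(\lambda)=\{x\in E:\langle a_i(\lambda),x\rangle\ge b_i(\lambda),\ i=1,\dots,N\}. \tag{2}$$

We study the solutions in $\operatorname{int}X$ of the generalized variational inequality, that is,

$$S(\lambda)=\{x\in K(\lambda)\cap\operatorname{int}X:\ \exists\, t\in\mathcal T,\ \langle t(x),y-x\rangle\ge0\ \ \forall y\in K(\lambda)\}. \tag{3}$$

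Put $S(\Lambda)=\bigcup_\lambda S(\lambda)$. Graphs of mappings on $\Lambda$, including $\operatorname{gph}S$, carry the metric $\|\lambda-\lambda'\|^\alpha+\|x-x'\|$. The letters $c,C$ denote positive constants that depend only on the fixed data and may change from line to line.

**Definition 1.** Let $\mathcal N(Y,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover a metric space $Y$. The upper and lower box dimensions $\overline{\dim}_BY$ and $\underline{\dim}_BY$ are the upper and lower limits of $\log\mathcal N(Y,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Definition 2.** System (2) has *rank jump at most* $r$ if, for every $\bar\lambda\in\Lambda$ and $I\subset\{1,\dots,N\}$,

$$\operatorname{rank}\{a_i(\lambda)\}_{i\in I}\le\operatorname{rank}\{a_i(\bar\lambda)\}_{i\in I}+r$$

for all $\lambda\in\Lambda$ near $\bar\lambda$.

For continuous normals, $r=0$ is a constant rank condition. If no normal vanishes, the rank jump is at most $\min\{N,\dim E\}-1$.

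The branches will satisfy, with constants $h,m>0$,

$$\|t(x)-t(x')\|\le h\|x-x'\|,\qquad \langle t(x)-t(x'),x-x'\rangle\ge m\|x-x'\|^2\quad\forall x,x'\in X. \tag{4}$$

A variational inequality with such an operator has a unique solution on every nonempty closed convex subset of $X$ [15].

**Lemma 3.** *Let $t$ satisfy (4), and put $c_1=1+(1+h)/m$. For an orthogonal projection $P$, define*

$$\Theta_P(x)=Px+(\mathrm{Id}-P)t(x).$$

*(a) For orthogonal projections $P,P'$ and $x,x'\in X$,*

$$\|x-x'\|\le c_1\|\Theta_P(x)-\Theta_{P'}(x')\|+c_1\|P-P'\|\,\|x'-t(x')\|.$$

*(b) If $y\in E$ and $B(x,R)\subset X$ for some $R>c_1\|y-\Theta_P(x)\|$, then $y=\Theta_P(x')$ for a unique $x'\in\operatorname{int}X$.*

*Proof.* (a) Split the inner product in (4) along $P$ and $\mathrm{Id}-P$. This gives

$$m\|x-x'\|\le h\|P(x-x')\|+\|(\mathrm{Id}-P)(t(x)-t(x'))\|\le(h+1)\|\Theta_P(x)-\Theta_P(x')\|.$$

Now use $\Theta_P(x')-\Theta_{P'}(x')=(P-P')(x'-t(x'))$.

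(b) Put $\omega=\|y-\Theta_P(x)\|$ and $x_1=x+P(y-x)$, so that $\|x_1-x\|\le\omega$. Let $x'$ solve the variational inequality for $t-y$ on $\{u\in B(x,R):Pu=Py\}$. This set contains $x_1$, and $P(x'-x_1)=0$. Hence

$$m\|x'-x_1\|^2\le\langle(\mathrm{Id}-P)(y-t(x_1)),x'-x_1\rangle\le(1+h)\omega\|x'-x_1\|.$$

It follows that $\|x'-x\|\le c_1\omega<R$. The ball constraint is inactive, so $(\mathrm{Id}-P)(t(x')-y)=0$ and $\Theta_P(x')=y$. Uniqueness follows from (a). □

**Definition 4.** Let $\delta:\mathbb R\to\mathbb R$ be the continuous function that is affine between consecutive integers and satisfies

$$\delta(u)=s-u\quad(u\le0),\qquad \delta(j)=\tfrac12\,\delta(j-s)\quad(j=1,2,\dots). \tag{5}$$

For an integer $r\ge0$, put $D(s,r)=2s-\delta(r)$.

The recursion is well defined because $s\ge1$, and it also holds for $j=0$.

For $\tau\in[0,1]^r$ and $v\in[0,1]$, let

$$\Psi(\tau,v)=s(2-v)+\sum_{i=1}^r\big(\min\{\tau_i,v-\tau_i\}\big)_+ ,$$

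where $u_+=\max\{u,0\}$. If $0<\varepsilon<1$, $\varphi_i=\varepsilon^{1-\tau_i}$, and $\rho=\varepsilon^{2-v}$, then

$$\rho^{-s}\prod_{i=1}^r\max\Big\{1,\frac{\min\{\varphi_i,\rho/\varphi_i\}}{\varepsilon}\Big\}=\varepsilon^{-\Psi(\tau,v)}. \tag{6}$$

**Lemma 5.** $\displaystyle\max_{\tau\in[0,1]^r}\ \min_{v\in[0,1]}\Psi(\tau,v)=D(s,r)$.

*Proof.* We may assume $\tau_1\le\dots\le\tau_r$. Put $\tau_i=1$ for $i>r$; these indices add nothing to the sum in $\Psi$. Let

$$\Delta=2s-\min_v\Psi(\tau,v),\qquad W(u)=\Delta+\int_0^u\tau_{\lceil y\rceil}\,dy .$$

For an integer $l\in[0,r]$, take $v=\tau_{\lceil l+s\rceil}$. Bound the terms with $i\le l$ by $\tau_i$ and the others by $(v-\tau_i)_+$. Then

$$2s-\Delta\le s(2-v)+W(l)-\Delta+\int_l^{l+s}(v-\tau_{\lceil y\rceil})\,dy=2s-\Delta+2W(l)-W(l+s).$$

Thus $W(l+s)\le2W(l)$. For $l=r$ this gives $W(r)\ge s$, so $W(u)\ge\delta(r-u)$ for all $u\ge r$. If the latter inequality holds for $u\ge l+1$, where $0\le l<r$, then

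$$W(l)\ge\tfrac12W(l+s)\ge\tfrac12\delta(r-l-s)=\delta(r-l).$$

It then holds on $[l,l+1]$, where both sides are affine. By downward induction, $\Delta=W(0)\ge\delta(r)$. Hence $\min_v\Psi(\tau,v)\le D(s,r)$.

Conversely, define $W(u)=\delta(r-u)$ and $\tau_i=W(i)-W(i-1)$. Then $\tau_i=1$ for $i>r$, and $W(l+s)=2W(l)$ for $l=0,\dots,r$. Therefore,

$$\tau_i=\frac12\int_{i-1+s}^{i+s}\tau_{\lceil y\rceil}\,dy\qquad(1\le i\le r).$$

The integral involves only indices larger than $i$. Downward induction gives $0<\tau_1\le\dots\le\tau_r=1/2$ when $r\ge1$. Given $v\in[0,1]$, let $l$ be the number of indices with $\tau_i\le v/2$. Then

$$\begin{aligned}\Psi(\tau,v)&=s(2-v)+\sum_{i\le l}\tau_i+\sum_{i>l}(v-\tau_i)_+\\&\ge s(2-v)+W(l)-W(0)+\int_l^{l+s}(v-\tau_{\lceil y\rceil})\,dy\\&=2s-W(0)=D(s,r).\end{aligned}$$

This proves the reverse inequality. □

*Remark 6.* The proof shows that $\delta$ is strictly decreasing. By (5), $0<\delta(j)\le\frac12\delta(j-\lceil s\rceil)$. Hence $D(s,r)$ increases strictly from $D(s,0)=s$ and tends to $2s$ as $r\to\infty$. For $r\le s$ we have $D(s,r)=s+r/2$. For integer $s$, iterating (5) gives (1).

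## 3. Main Results

We use the following assumptions.

**(H₁)** Every $t\in\mathcal T$ satisfies (4), with the same $h$ and $m$.

**(H₂)** The family $\mathcal T$ is compact in the supremum norm on $X$, and $\sigma:=\overline{\dim}_B\mathcal T<\infty$.

**(H₃)** The functions $a_i,b_i$ are $\alpha$-Hölder on $\Lambda$, and no $a_i(\lambda)$ is zero.

**(H₄)** The sets $K(\lambda)$ are nonempty, and there is $\kappa>0$ such that

$$\operatorname{dist}(y,K(\lambda))\le\kappa\max_i\big(b_i(\lambda)-\langle a_i(\lambda),y\rangle\big)_+\qquad\forall y\in X,\ \lambda\in\Lambda.$$

*Remark 7.* (1) Assumption (H₁) is the branchwise hypothesis of [3]. The operator parameter $\mu$ used there can be absorbed into $\mathcal T$, and $S(\lambda)$ is then the union of the solution sets over $\mu$. Finitely many branches that are $\beta$-Hölder in $\mu\in[0,1]^e$ give $\sigma\le e/\beta$. If $\mathcal T$ is finite, then $\sigma=0$.

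(2) Assumption (H₄) holds under a uniform Slater condition. By Hoffman's bound [16], it also holds for consistent systems with fixed normals, such as that of [3, Example 12].

(3) By (H₃) and (H₄), $\operatorname{dist}(y,K(\lambda))\le C\|\lambda-\lambda'\|^\alpha$ for $y\in K(\lambda')\cap X$. Thus $K$ is pseudo-Hölder of order $\alpha$, as required in [3].

For $I\subset\{1,\dots,N\}$, define $A_I(\lambda):E\to\mathbb R^I$ by $A_I(\lambda)x=(\langle a_i(\lambda),x\rangle)_{i\in I}$. Its $|I|$ singular values are the square roots of the eigenvalues of $A_I(\lambda)A_I(\lambda)^*$.

**Lemma 8.** *Suppose that (H₁)–(H₄) hold and that the rank jump is at most $r$.*

*(a) If $x\in S(\lambda)$ is a solution for the branch $t$, then there are $I$ and $p\in\mathbb R^I$ such that $\{a_i(\lambda)\}_{i\in I}$ is linearly independent and*

$$A_I(\lambda)x=b_I(\lambda),\qquad t(x)=A_I(\lambda)^*p,\qquad\|p\|\le C. \tag{7}$$

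*(b) There is $c_0>0$ such that, whenever $\{a_i(\lambda)\}_{i\in I}$ is linearly independent, at most $r$ singular values of $A_I(\lambda)$ are smaller than $c_0$.*

*Proof.* (a) By (3) and (H₄), the convex function

$$y\mapsto\langle t(x),y-x\rangle+\kappa\|t(x)\|\max_i\big(b_i(\lambda)-\langle a_i(\lambda),y\rangle\big)_+$$

is nonnegative on $X$. It vanishes at the interior point $x$, so its subdifferential there contains $0$. Hence $t(x)=\sum p_ia_i(\lambda)$, where $p\ge0$ is supported on the active indices and $\sum p_i\le\kappa\|t(x)\|\le C$.

Choose such a $p$ with minimal support $I$. Suppose that $\sum_{i\in I}q_ia_i(\lambda)=0$ for some $q\ne0$. We may assume $\sum q_i\ge0$, so that some $q_i$ is positive. Subtracting a suitable positive multiple of $q$ from $p$ reduces the support, keeps $p\ge0$, and does not increase $\sum p_i$. This contradicts minimality.

(b) Otherwise there are a fixed $I$ and $\lambda_k\to\bar\lambda$ such that $A_I(\lambda_k)$ has rank $|I|$ and $r+1$ of its singular values tend to zero. Then $A_I(\bar\lambda)$ has rank at most $|I|-r-1$, contrary to Definition 2. □

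**Proposition 9.** *Under the assumptions of Lemma 8, for $\varepsilon=2^{-\nu}$ and $\nu=1,2,\dots$,*

$$\mathcal N(\operatorname{gph}S,C\varepsilon)\le C\nu^r\,\mathcal N(\mathcal T,\varepsilon)\,\varepsilon^{-D(s,r)}.$$

*Proof.* For each triple $(\lambda,t,x)$ as in Lemma 8(a), choose $I$ and $p$. Let $\phi_1\le\dots\le\phi_{|I|}$ be the singular values of $A_I(\lambda)$, and put $\phi_i=1$ for $|I|<i\le r$. For $i\le r$, let $\varphi_i$ be the smallest element of $\{1,2^{-1},\dots,2^{-\nu}\}$ that is at least $\min\{\phi_i,1\}$. The data $(I,\varphi_1,\dots,\varphi_r)$ divide the triples into at most $2^N(\nu+1)^r$ classes.

Fix a class. By Lemma 5, there is $\rho\in[\varepsilon^2,\varepsilon]$ for which the left side of (6) is at most $\varepsilon^{-D(s,r)}$. Divide $\Lambda$ into at most $C\rho^{-s}$ cells of diameter at most $\rho^{1/\alpha}$. Divide $\mathcal T$ into $\mathcal N(\mathcal T,\varepsilon)$ cells of diameter at most $\varepsilon$.

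Consider the triples of the class that lie over one pair of cells, and fix one of them, $(\lambda_0,t_0,x_0)$. Put $A=A_I(\lambda_0)$. Let $\phi_i$ now denote its singular values, and let $e_i\in E$ be corresponding orthonormal singular vectors. By (7) and (H₃), each triple under consideration satisfies

$$\|A(x-x_0)\|\le C\rho,\qquad\|t_0(x)-A^*p\|\le C\varepsilon .$$

Let $Q$ be the projection onto the orthogonal complement of the $e_i$. It follows that

$$|\langle e_i,x-x_0\rangle|\le\frac{C\rho}{\phi_i},\qquad|\langle e_i,t_0(x)\rangle|\le C(\phi_i+\varepsilon),\qquad\|Qt_0(x)\|\le C\varepsilon. \tag{8}$$

In each direction $e_i$ we use the better of the first two estimates. Let $P$ project onto the span of those $e_i$ with $\phi_i^2\ge\rho$, and form $\Theta_P$ with $t_0$. By (8), the coordinate $\langle e_i,\Theta_P(x)\rangle$ lies in an interval of length $C\max\{\varepsilon,\min\{\phi_i,\rho/\phi_i\}\}$, and $\|Q\Theta_P(x)\|\le C\varepsilon$. Cut these intervals into pieces of length at most $\varepsilon$. By Lemma 3(a), the points $(\lambda,x)$ are covered by at most

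$$C\prod_{i=1}^{|I|}\max\Big\{1,\frac{\min\{\phi_i,\rho/\phi_i\}}\varepsilon\Big\}$$

sets of diameter at most $C\varepsilon$.

The factors with $i>r$ are bounded, because $\phi_i\ge c_0$ and $\rho\le\varepsilon$. A factor with $i\le r$ equals $1$ unless $\varepsilon<\phi_i<1$. In that case $\varphi_i/2<\phi_i\le\varphi_i$, so the factor is at most twice the corresponding one in (6). By the choice of $\rho$, the whole class needs at most $C\mathcal N(\mathcal T,\varepsilon)\varepsilon^{-D(s,r)}$ sets. Summing over the classes proves the estimate. □

We turn to the lower bound. Assume (H₁) and $\dim E\ge r+1$. Fix $t\in\mathcal T$ and $\bar x\in\operatorname{int}X$ with $g:=t(\bar x)\ne0$. Since $t$ is injective, this excludes at most one point. Choose orthonormal vectors $e_1,\dots,e_r$ orthogonal to $g$, and put $E_0=\{e_1,\dots,e_r\}^\perp$. For nonzero $z\in E_0$ and $0\le i\le r$, let $P_i=P_i(z)$ be the orthogonal projection onto $\operatorname{span}\{z,e_1,\dots,e_i\}$.

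**Lemma 10.** *For $(z,f)$ in a neighborhood of $(g,0)$ in $E_0\times\mathbb R^r$, there are points $x^0,\dots,x^r\in\operatorname{int}X$ with the following properties.*

*(a) The point $x^i$ is a Lipschitz function of $(z,f_1,\dots,f_i)$, and $P_ix^r=P_ix^i$.*

*(b) We have $t(x^r)=\gamma_0z+\sum_{i=1}^r\gamma_ie_i$, where $\gamma_0\ge1/2$ and $|\gamma_i|\le hc_1\sum_{k\ge i}|f_k|$ for $i\ge1$.*

*(c) The mapping $\Phi(z,f):=x^r$ is bi-Lipschitz onto its image, and $\Phi(g,0)=\bar x$.*

*Proof.* Lemma 3 with $P=0$ gives $x^0$ near $\bar x$ with $t(x^0)=z$. Suppose that $x^{i-1}$ is near $\bar x$ and that $t(x^{i-1})$ lies in the range of $P_{i-1}$. Then $\Theta_{P_{i-1}}(x^{i-1})=P_{i-1}x^{i-1}$. By Lemma 3, there is $x^i$ such that

$$\Theta_{P_{i-1}}(x^i)=P_{i-1}x^{i-1}+f_ie_i,\qquad\|x^i-x^{i-1}\|\le c_1|f_i|. \tag{9}$$

The equation means that

$$P_{i-1}x^i=P_{i-1}x^{i-1},\qquad(\mathrm{Id}-P_{i-1})t(x^i)=f_ie_i. \tag{10}$$

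In particular, $t(x^i)$ lies in the range of $P_i$, so the induction continues.

The projections are Lipschitz functions of $z$ near $g$. Hence (9) and Lemma 3(a) give the Lipschitz property in (a). The identity in (a) follows from (10).

Since $\langle t(x^{i-1}),e_i\rangle=0$, we have $\gamma_i=\langle t(x^r)-t(x^{i-1}),e_i\rangle$ for $i\ge1$. The bound in (b) follows from (9). Moreover, $\gamma_0\to1$ as $(z,f)\to(g,0)$.

For (c), we recover $(z,f)$ from $x^r$. The component of $t(x^r)$ in $E_0$ is $\gamma_0z$, which is bounded away from zero. Hence $z/\|z\|$ and all the $P_i$ are Lipschitz functions of $x^r$. Since $\Theta_{P_i}(x^i)=P_ix^r$, Lemma 3(a) shows the same for each $x^i$. Finally, $z=t(x^0)$ and $f_i=\langle t(x^i),e_i\rangle$. At $(g,0)$, all the $x^i$ equal $\bar x$. □

Call a triple of mappings $\zeta:\Lambda\to E_0$ and $w,f:\Lambda\to\mathbb R^r$ *$\eta$-admissible* if

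$$\|\zeta\|\le\eta,\qquad\eta\ge w_1\ge\dots\ge w_r,\qquad|f_i|\le w_i,$$

and the functions $\zeta$, $w_i$, and $w_if_i$ are $\alpha$-Hölder. Thus $f_i$ may oscillate rapidly where $w_i$ is small.

**Proposition 11.** *There is $\eta>0$ with the following property. For every $\eta$-admissible triple, some system (2) with $N=r+1$ satisfies (H₃), (H₄), and*

$$x(\lambda):=\Phi(g+\zeta(\lambda),f(\lambda))\in S(\lambda)\qquad\forall\lambda\in\Lambda .$$

*Proof.* Put $z=g+\zeta$ and $M=(4r+2)rhc_1$. Index the constraints by $0,\dots,r$, and define

$$a_0=z-M\sum_{i=1}^rw_ie_i,\qquad a_i=z+Mw_ie_i\quad(1\le i\le r),\qquad b_j=\langle a_j,x(\lambda)\rangle .$$

For small $\eta$, we have $\langle a_j,g\rangle\ge\|g\|^2/2$ for all $j$ and $\lambda$. So the normals are nonzero, and moving in the direction $g$ proves (H₄) with $\kappa=2/\|g\|$.

The normals are $\alpha$-Hölder. By Lemma 10(a), each $b_j$ is a fixed linear combination of $\langle z,x^0\rangle$ and the functions $w_i\langle e_i,x^i\rangle$. The first is a Lipschitz function of $z$. For the others, let $\Delta$ denote the difference between the values at $\lambda$ and $\lambda'$. Since $w_i\le w_k$ for $k\le i$,

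$$|\Delta(w_i\langle e_i,x^i\rangle)|\le C|\Delta w_i|+C\|\Delta\zeta\|+C\sum_{k\le i}w_k(\lambda)|\Delta f_k| .$$

Also, $w_k(\lambda)|\Delta f_k|\le|\Delta(w_kf_k)|+\eta|\Delta w_k|$. This proves (H₃).

By Lemma 10(b), $|\gamma_i|\le rhc_1w_i$ for $i\ge1$. Hence $\gamma_i=Mw_iy_i$ for some $y_i$ with $|y_i|\le1/(4r+2)$. Put

$$p_0=\frac{\gamma_0-\sum_iy_i}{r+1}\ge\frac1{4r+2},\qquad p_i=p_0+y_i\ge0 .$$

Then $t(x(\lambda))=\sum_jp_ja_j$. All constraints are active at $x(\lambda)$, so $x(\lambda)\in S(\lambda)$. □

**Corollary 12.** *Let $\dim E\ge2$, and let $\mathcal T=\{t\}$ satisfy (H₁). There are two constraints satisfying (H₃) and (H₄) for which $S$ is single valued, $S(0)=\{\bar x\}$, and $S$ is not Hölder of any order greater than $\alpha/2$ on any neighborhood of $0$.*

*Proof.* Take $r=1$, $\zeta=0$, $w_1=\eta\lambda_1^\alpha$, and $f_1=w_1\sin(1/\lambda_1)$, with $f_1=0$ when $\lambda_1=0$. For $0<u<u'\le1$, the increment of $u^{2\alpha}\sin(1/u)$ has absolute value at most

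$$u'^{\,2\alpha}-u^{2\alpha}+u^{2\alpha}\min\{2,(u'-u)/u^2\}\le4(u'-u)^\alpha .$$

So the triple is admissible. The parameters on the first axis with $\lambda_1=1/(k\pi)$ and $\lambda_1=1/(k\pi+\pi/2)$ are at distance at most $Ck^{-2}$. The corresponding values of $f_1$ differ by at least $ck^{-\alpha}$. Apply Proposition 11 and Lemma 10(c). The solution is unique by (4). □

**Lemma 13.** *Let $n=0$ or $n=\lceil s\rceil$. Suppose that $\dim E_0\ge n$, and identify $\mathbb R^n$ with a subspace of $E_0$. For every $\eta>0$, there is an $\eta$-admissible triple that vanishes at $0$, has $\zeta(\Lambda)\subset\mathbb R^n$, and has the following property. Over every neighborhood of $0$, the graph of $f$ (if $n=0$) or the image of $(\zeta,f)$ (if $n=\lceil s\rceil$) has lower box dimension at least $D:=D(s,r)$.*

*Proof.* We first work at one scale $\varepsilon=2^{-\nu}$. Let $\tau_1\ge\dots\ge\tau_r$ be a maximizer in Lemma 5, and put

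$$\varphi_i=\varepsilon^{1-\tau_i},\qquad L=\lceil2\nu/\alpha\rceil,\qquad\rho_k=2^{-k\alpha}.$$

Then $1\ge\varphi_1\ge\dots\ge\varphi_r$ and $\rho_L\le\varepsilon^2$.

For $1\le i\le r+n$ and $1\le k\le L$, assign uniform random values in $[0,1]$ to the nodes of $2^{-k}\mathbb Z^d$, all independently. Let $\xi_{ik}:\mathbb R^d\to[0,1]$ be their multilinear interpolant. It is Lipschitz with constant $C2^k$, and hence $\alpha$-Hölder with constant $C/\rho_k$. Define

$$F_i=\frac1L\sum_{k=1}^L\min\{\varphi_i,\rho_k/\varphi_i\}\,\xi_{ik}\quad(i\le r),\qquad G_j=\frac1L\sum_{k=1}^L\rho_k\,\xi_{r+j,k}\quad(j\le n).$$

Then $0\le F_i\le\varphi_i$ and $0\le G_j\le1$. The functions $\varphi_iF_i$ and $G_j$ are $\alpha$-Hölder with constants independent of $\nu$.

Put $U(\lambda)=(\lambda,F(\lambda))$, with the graph metric, if $n=0$. Otherwise put $U(\lambda)=(G(\lambda),F(\lambda))$. Say that $(\lambda,\lambda')\in\Lambda^2$ *collides* if $U(\lambda)$ and $U(\lambda')$ are at distance at most $\varepsilon/L$. We estimate the expected measure of the set of colliding pairs.

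The *level* of a pair of distinct points is the least $k\ge1$ with $\|\lambda-\lambda'\|_\infty\ge2^{1-k}$. The pairs of level at least $k$ have measure at most $8^d2^{-kd}=8^d\rho_k^s$. Hence those of level at least $L$ contribute at most $C\varepsilon^{2s}\le C\varepsilon^D$.

Consider a pair of level $k<L$, so that $\rho_k\ge\varepsilon^2$. A node of $2^{-k}\mathbb Z^d$ nearest to $\lambda$ has interpolation weight at least $2^{-d}$ at $\lambda$ and weight zero at $\lambda'$. Condition on all random values except those of the functions $\xi_{ik}$ at this node. By independence, the probability of collision is at most $C\pi(\rho_k)$, where

$$\pi(\rho)=\min\{1,\varepsilon/\rho\}^n\prod_{i=1}^r\min\Big\{1,\frac{\varepsilon}{\min\{\varphi_i,\rho/\varphi_i\}}\Big\}.$$

There are three cases.

- If $\rho_k\le\varepsilon$, then $\rho_k^s\pi(\rho_k)\le\varepsilon^D$ by (6) and the choice of $\tau$.
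- If $\rho_k>\varepsilon$ and $n=0$, then no collision occurs, because $\|\lambda-\lambda'\|^\alpha\ge\rho_k$.
- If $\rho_k>\varepsilon$ and $n\ge s$, then $\rho_k^s\pi(\rho_k)\le\varepsilon^s\pi(\varepsilon)\le\varepsilon^D$, because $\rho^s\pi(\rho)$ is nonincreasing for $\rho\ge\varepsilon$.

Summing over the levels, we can fix a realization in which the colliding pairs have measure at most $CL\varepsilon^D$. A cover of $U(\Lambda)$ by $J$ sets of diameter at most $\varepsilon/L$, which we may take closed, induces a measurable partition of $\Lambda$ into $J$ parts. Two points of the same part collide. By the Cauchy–Schwarz inequality, such pairs have measure at least $1/J$. Therefore,

$$\mathcal N(U(\Lambda),2^{-\nu}/L)\ge c\,2^{\nu D}/L. \tag{11}$$

We now join the scales. Choose disjoint closed cubes $Q'_\nu\subset\Lambda\setminus\{0\}$ that converge to $0$ and have sides $3\ell_\nu$, where $\ell_\nu=c\nu^{-2}$. Let $Q_\nu$ be the concentric cube of side $\ell_\nu$, and let $H_\nu$ be the homothety mapping $Q_\nu$ onto $\Lambda$. Choose $\chi_\nu:\Lambda\to[0,1]$ with Lipschitz constant $C/\ell_\nu$, equal to $1$ on $Q_\nu$ and to $0$ outside $\operatorname{int}Q'_\nu$. On $Q'_\nu$, use the objects of scale $2^{-\nu}$ to define

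$$w_i=\eta'\ell_\nu\chi_\nu\varphi_i,\qquad f_i=\eta'\ell_\nu\chi_\nu\,(F_i\circ H_\nu),\qquad\zeta=\eta'\ell_\nu\chi_\nu\,(G\circ H_\nu),$$

where $\eta'\in(0,1)$ is small. Set all these functions to zero elsewhere.

The pieces of $\zeta$, $w_i$, and $w_if_i$ have $\alpha$-Hölder constants at most $C\ell_\nu^{1-\alpha}\le C$. Their supports are disjoint, so joining them at most doubles this bound. Thus the triple is $\eta$-admissible for small $\eta'$.

Over $Q_\nu$, the graph or image in question is a copy of $U(\Lambda)$ in which distances are multiplied by at least $\eta'\ell_\nu$. By (11), its covering number at the scale $\eta'\ell_\nu2^{-\nu}/L=2^{-\nu+o(\nu)}$ is at least $2^{\nu D-o(\nu)}$. Every neighborhood of $0$ contains $Q_\nu$ for all large $\nu$. Since covering numbers are monotone in the scale, the lower box dimension is at least $D$. □

We can now prove the main theorem.

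**Theorem 14.** *Let $\Lambda=[0,1]^d$, $0<\alpha\le1$, and $s=d/\alpha$. Let $r\ge0$ be an integer, and suppose that (H₁) and (H₂) hold.*

*(a) If system (2) satisfies (H₃) and (H₄) and has rank jump at most $r$, then*

$$\overline{\dim}_BS(\Lambda)\le\overline{\dim}_B\operatorname{gph}S\le D(s,r)+\sigma. \tag{12}$$

*(b) Let $\dim E\ge r+1$, $t\in\mathcal T$, and $\bar x\in\operatorname{int}X$ with $t(\bar x)\ne0$. There is a system of $r+1$ constraints satisfying the assumptions of (a) such that $\bar x\in S(0)$ and*

$$\underline{\dim}_B\operatorname{gph}S\ge D(s,r).$$

*If $\dim E\ge r+s$, the system can be chosen so that $\underline{\dim}_BS(\Lambda)\ge D(s,r)$. These bounds persist when $\lambda$ is restricted to any neighborhood of $0$.*

*(c) For all $d$, $\alpha$, $r$, and $\sigma\ge0$, there is a problem in a finite-dimensional space that satisfies the assumptions of (a) and gives equality throughout (12).*

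*Proof.* (a) The projection of $\operatorname{gph}S$ onto $S(\Lambda)$ is nonexpansive. The second inequality follows from Proposition 9.

(b) Apply Lemma 13 with $n=0$, or with $n=\lceil s\rceil$ if $\dim E\ge r+s$. Proposition 11 gives $r+1$ constraints with nonzero normals, so the rank jump is at most $r$. The mapping $\lambda\mapsto\Phi(g+\zeta(\lambda),f(\lambda))$ is a selection of $S$ and equals $\bar x$ at $0$. Since $\Phi$ is bi-Lipschitz, the dimension bounds pass to this selection.

(c) Apply (b) to the identity operator on the unit ball $X_1$ of $\mathbb R^{r+\lceil s\rceil}$. We obtain $K_1$ and $S_1$ with $\underline{\dim}_BS_1(\Lambda)\ge D(s,r)$. Choose a compact set $Y\subset\mathbb R^k$ whose upper and lower box dimensions equal $\sigma$; a point or a product of Cantor sets will do. Let $X_2$ be a closed ball containing $Y$ in its interior. On $X_1\times X_2$, take

$$t_y(x,u)=(x,u-y)\quad(y\in Y),\qquad K(\lambda)=K_1(\lambda)\times\mathbb R^k .$$

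The family $\{t_y\}$ is isometric to $Y$, and $S(\Lambda)=S_1(\Lambda)\times Y$. Products of $\varepsilon$-separated sets are $\varepsilon$-separated, so $\underline{\dim}_BS(\Lambda)\ge D(s,r)+\sigma$. □

**Corollary 15.** *Let $E=\mathbb R^n$ and $d=\alpha=1$, and let $\mathcal T$ be any finite family satisfying (H₁). Among all systems of $N\ge1$ constraints satisfying (H₃) and (H₄),*

$$\max\ \overline{\dim}_BS([0,1])=2-2^{1-\min\{n,N\}}.$$

*Proof.* Apply Theorem 14 with $r=\min\{n,N\}-1$ and $D(1,r)=2-2^{-r}$. If $N>r+1$, repeat a constraint in part (b). □

The theorem also gives the critical Hölder exponent when the set of solutions may be parametrized anew.

**Corollary 16.** *Under the assumptions of Theorem 14(a), let $0<\gamma<d/(D(s,r)+\sigma)$. Then the closure of $S(\Lambda)$ is a $\gamma$-Hölder image of a compact subset of $\Lambda$. For the problems in Theorem 14(c), this fails for every $\gamma>d/(D(s,r)+\sigma)$.*

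*Proof.* Balka and Keleti [17] proved the following. If $Y_1,Y_2$ are compact metric spaces and the Hausdorff dimension of $Y_1$ exceeds $\overline{\dim}_BY_2$, then $Y_2$ is a Lipschitz image of a compact subset of $Y_1$. Take $Y_1=\Lambda$ with the metric $\|\lambda-\lambda'\|^\gamma$, which has Hausdorff dimension $d/\gamma$. Take for $Y_2$ the closure of $S(\Lambda)$, which is compact by (12). Conversely, a $\gamma$-Hölder image of a subset of $\Lambda$ has upper box dimension at most $d/\gamma$. □

For $d=\alpha=1$ and $\sigma=0$, these critical exponents are $1,2/3,4/7,8/15,\dots$.

*Remark 17.* (1) Since $D(s,r)\to2s$, the bound $2d/\alpha$ supplied by [3] for one branch is the best bound that is independent of both $N$ and $\dim E$.

(2) The growth above $s$ concerns covering numbers and is not detected by Hausdorff dimension. Let $\dim E<\infty$ and $\mathcal T=\{t\}$, and fix $\lambda_0$ with $S(\lambda_0)\neq\emptyset$. By (7), the solution at $\lambda$ also solves a problem with the normals $a_i(\lambda_0)$, in which the operator and the right-hand sides are shifted by $O(\|\lambda-\lambda_0\|^\alpha)$. By [6], $S$ is pointwise $\alpha$-Hölder, with a constant depending on $\lambda_0$. Hence $S(\Lambda)$ has Hausdorff dimension at most $s$.

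(3) If $r+1\le\dim E<r+s$ and $\mathcal T$ is finite, Theorem 14 is sharp for the graph. We have not determined the largest dimension of $S(\Lambda)$ in this case, which does not arise when $s=1$.

We close with an explicit example at a single scale, which shows where the number $2-2^{-r}$ comes from.

*Example 18.* Let $E=\mathbb R^{r+1}$, $\Lambda=[0,1]$, and $t(x)=x$, and let $X$ be a large ball. For small $\varepsilon>0$, put $\varphi_i=\varepsilon^{1-2^{-i}}$ for $0\le i\le r$, and let

$$x(\lambda)=\big(1+\lambda,\ \varphi_1\sin(\lambda/\varphi_1^2),\ \dots,\ \varphi_r\sin(\lambda/\varphi_r^2)\big).$$

Define $K(\lambda)$ by the inequalities

$$(1+\lambda)y_0+\sum_{i=1}^r\omega_i\varphi_iy_i\ \ge\ (1+\lambda)^2+\sum_{i=1}^r\omega_i\varphi_i^2\sin(\lambda/\varphi_i^2),\qquad\omega\in\{-1,1\}^r .$$

The coefficients are Lipschitz with constant at most $r+4$, and (H₄) holds with $\kappa=1$, for every such $\varepsilon$. All constraints are active at $x(\lambda)$, and $x(\lambda)$ is a convex combination of the normals. Hence $x(\lambda)$ is the metric projection of the origin onto $K(\lambda)$.

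The $i$th coordinate has period $2\pi\varphi_i^2$. During one such period, each earlier coordinate moves by at most $2\pi\varphi_i^2/\varphi_{i-1}=2\pi\varepsilon$. By adjusting the coordinates in turn, we see that the path comes within $C\varepsilon$ of every point of the box $[1,2]\times\prod_{i=1}^r[-\varphi_i,\varphi_i]$. Therefore,

$$\mathcal N(x(\Lambda),\varepsilon)\ge c\prod_{i=0}^r\frac{\varphi_i}{\varepsilon}=c\,\varepsilon^{-(1+1/2+\dots+2^{-r})}=c\,\varepsilon^{-(2-2^{-r})},$$

where $c$ depends only on $r$.
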